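# A Short Proof of Strong Convergence of the Viscosity Projection Algorithm for Pseudocontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Kang, and Kwun proved, under three conditions on the parameters, that a viscosity projection algorithm converges strongly for every Lipschitz pseudocontractive self-mapping of a closed convex subset of a Hilbert space that has a fixed point. We give a short, self-contained proof based on one inequality and a running average of the iterates. It needs no resolvent, implicit path, or residual estimate. The same proof allows a weaker third condition, and it requires only continuity and linear growth in place of Lipschitz continuity.

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. We consider two kinds of mappings:

(i) a *$\kappa$-contraction* $\varrho:C\to H$, where $0\le\kappa<1$, satisfies $\|\varrho(u)-\varrho(v)\|\le\kappa\|u-v\|$ for all $u,v\in C$;

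(ii) a *pseudocontraction* $T:C\to C$ satisfies $\langle Tu-Tv,u-v\rangle\le\|u-v\|^2$ for all $u,v\in C$.

The fixed points of a pseudocontraction are thus the zeros of the monotone operator $I-T$. When $T$ is Lipschitz and $C$ is compact, Ishikawa's method [1] approximates one of them, but Mann's method can fail [2]. Bruck [3] obtained strong convergence without compactness by adding a vanishing pull towards a point $u$:

$$x_{n+1}=\xi_nu+(1-\xi_n-\eta_n)x_n+\eta_nTx_n. \tag{1}$$

Chidume and Zegeye [4] studied (1) for Lipschitz pseudocontractions. Related methods for variational inequalities are due to Bakushinskii [5] and to Xu and Xu [6], and Yao et al. [7] treated the minimum-norm fixed point. Pan, Kang, and Kwun replaced $u$ by a viscosity term in the sense of Moudafi [8] and proved the following.

**Theorem 1** (see [9, Theorem 8]). *Suppose that $T:C\to C$ is a Lipschitz pseudocontraction with $\operatorname{Fix}(T)\neq\emptyset$, that $\varrho:C\to H$ is a $\kappa$-contraction, and that $\{\xi_n\},\{\eta_n\}\subset[0,1]$ satisfy*

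(C1) $\xi_n\to0$ *and* $\sum_n\xi_n=\infty$;

(C2) $\xi_n/\eta_n\to0$ *and* $\eta_n^2/\xi_n\to0$;

(C3) $(\xi_n\eta_{n-1}-\xi_{n-1}\eta_n)/(\xi_n^2\eta_{n-1})\to0$.

*Then, for every $x_0\in C$, the iterates*

$$x_{n+1}=\operatorname{proj}_C\left[\xi_n\varrho(x_n)+(1-\xi_n-\eta_n)x_n+\eta_nTx_n\right] \tag{2}$$

*converge strongly to the unique point $x^\ddagger$ with $x^\ddagger=\operatorname{proj}_{\operatorname{Fix}(T)}\varrho(x^\ddagger)$.*

There are two established ways to prove results of this kind. The classical one goes back to [3, 5] and is followed in [9]. One constructs a path of solutions of regularized problems, proves that it converges strongly, bounds its increments, and shows that the iterates keep up with it. The other avoids the path by proving that the residual $x_n-Tx_n$ tends to zero. For unconstrained monotone equations, Boţ and Nguyen [10] and Boţ and Chenchene [11] use this approach for a flow and for an extragradient method. Chen [12] gives a short residual estimate for the unconstrained scheme (1) with particular parameters. This route requires a separate recursion for the residual, in addition to the estimate of the distance to a solution.

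Our aim is to prove Theorem 1 from the distance estimate alone. That estimate involves $x_n$ only through a squared distance and an affine term. It is therefore enough to locate the weak cluster points of an *average* of the iterates, and the same estimate locates them.

The ingredients are known. Combining averages with Minty's lemma [13] is the ergodic argument of Bruck [14] and Passty [15]. Closest to our proof is the work on hierarchical problems by Kaushik and Yousefian [16], Samadi and Yousefian [17], and Dvurechensky et al. [18], who bound feasibility and optimality gaps at weighted averages of regularized iterates. Geometrically updated weights like ours appear in [17]. Our contribution is to use the average solely as a device in the proof, and to deduce from it the strong convergence of the original sequence (2).

## 2. Preliminaries

The projection onto a nonempty closed convex set $K\subset H$ is nonexpansive and satisfies $\langle u-\operatorname{proj}_Ku,\,v-\operatorname{proj}_Ku\rangle\le0$ for $u\in H$ and $v\in K$. We also use Banach's contraction principle, the weak closedness of closed convex sets, and the fact that bounded sequences in $H$ have weakly convergent subsequences.

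Two standard lemmas are needed, and we include their proofs.

**Lemma 2** (cf. [13]). *If $T:C\to C$ is a continuous pseudocontraction and $A=I-T$, then*

$$\operatorname{Fix}(T)=\{q\in C:\ \langle Ay,q-y\rangle\le0\text{ for all }y\in C\}.$$

*In particular, $\operatorname{Fix}(T)$ is closed and convex.*

*Proof.* If $Aq=0$, the inequalities follow from the monotonicity of $A$. Conversely, the choice $y=(1-t)q+tTq\in C$ with $0<t\le1$ gives $\langle A(q-tAq),Aq\rangle\le0$. Letting $t\to0$ yields $Aq=0$. □

**Lemma 3** (cf. [19]). *Let $\{\nu_n\}\subset[0,1]$ with $\sum_n\nu_n=\infty$. Let $\{a_n\}$ and $\{c_n\}$ be real sequences, of any sign, with $\{c_n\}$ bounded. If $a_{n+1}\le(1-\nu_n)a_n+\nu_nc_n$ for all large $n$, then $\limsup a_n\le\limsup c_n$.*

*Proof.* Let $c>\limsup c_n$. From some index $m$ on, $a_{n+1}-c\le(1-\nu_n)(a_n-c)$. Hence $a_n-c\le(a_m-c)\prod_{k=m}^{n-1}(1-\nu_k)$, and the product tends to $0$. □

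## 3. Main Results

**Algorithm 4.** Given a pseudocontraction $T:C\to C$, a $\kappa$-contraction $\varrho:C\to H$, parameters $\{\xi_n\},\{\eta_n\}\subset[0,1]$, and $x_0\in C$, generate $\{x_n\}$ by (2).

Condition (C2) presupposes that $\xi_n,\eta_n>0$ for large $n$. After discarding finitely many terms, we may assume this for all $n$. Put $\gamma_n=\xi_n/\eta_n$. The quotient in (C3) equals $(\gamma_n-\gamma_{n-1})/(\gamma_n\xi_n)$. Since $\gamma_n\to0$ under (C2), condition (C3) then implies

(C3′) $\displaystyle\limsup_{n\to\infty}\,(\gamma_n-\gamma_{n-1})/\xi_n\le0$.

Lipschitz mappings are continuous and grow at most linearly, so the next theorem contains Theorem 1.

**Theorem 5.** *Suppose that $T:C\to C$ is a continuous pseudocontraction with $\operatorname{Fix}(T)\ne\emptyset$ and $\sup_{x\in C}\|Tx\|/(1+\|x\|)<\infty$, and that $\varrho:C\to H$ is a $\kappa$-contraction. Under* (C1), (C2), *and* (C3′), *the sequence of Algorithm 4 converges strongly to the unique point $x^\ddagger$ with $x^\ddagger=\operatorname{proj}_{\operatorname{Fix}(T)}\varrho(x^\ddagger)$.*

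*Proof.* Write

$$A=I-T,\qquad B=I-\varrho,\qquad \mu=1-\kappa,\qquad \nu_n=\mu\xi_n.$$

Then $A$ is monotone, $\langle Bu-Bv,u-v\rangle\ge\mu\|u-v\|^2$ on $C$, and $\{\nu_n\}$ is as in Lemma 3. By Lemma 2 and the contraction principle, $x^\ddagger$ exists and is unique. The projection inequality gives

$$\langle Bx^\ddagger,q-x^\ddagger\rangle\ge0,\qquad q\in\operatorname{Fix}(T). \tag{3}$$

*Step 1: the basic inequality.* Fix $y\in C$. The error terms below, and the meaning of "large $n$", may depend on $y$.

We have $x_{n+1}=\operatorname{proj}_C(x_n-g_n)$ with $g_n=\eta_nAx_n+\xi_nBx_n$. Expanding the right side of $\|x_{n+1}-y\|^2\le\|x_n-y-g_n\|^2$ and using the monotonicity properties of $A$ and $B$, we get

$$\|x_{n+1}-y\|^2\le(1-2\nu_n)\|x_n-y\|^2-2\langle\eta_nAy+\xi_nBy,x_n-y\rangle+\|g_n\|^2.$$

Since $A$ and $B$ grow at most linearly, $\|g_n\|^2\le M(\xi_n^2+\eta_n^2)(1+\|x_n-y\|^2)$ for a constant $M$. By (C1) and (C2), $\xi_n^2+\eta_n^2=o(\nu_n)$. Thus $\|g_n\|^2\le\nu_n\|x_n-y\|^2+o(\nu_n)$ for large $n$. In terms of $d_n(y)=\frac\mu2\|x_n-y\|^2$, we obtain

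$$d_{n+1}(y)+\nu_n\left\langle\gamma_n^{-1}Ay+By,\;x_n-y\right\rangle\le(1-\nu_n)\,d_n(y)+o(\nu_n). \tag{4}$$

At $y=x^\ddagger$ we have $Ax^\ddagger=0$ and $|\langle Bx^\ddagger,x_n-x^\ddagger\rangle|\le\frac12d_n(x^\ddagger)+\|Bx^\ddagger\|^2/\mu$. Hence $d_{n+1}(x^\ddagger)\le(1-\nu_n/2)\,d_n(x^\ddagger)+O(\nu_n)$, and $\{x_n\}$ is bounded by Lemma 3.

*Step 2: the averages cluster only at fixed points.* Define

$$w_0=x_0,\qquad w_{n+1}=(1-\nu_n)w_n+\nu_nx_n. \tag{5}$$

By convexity, $\{w_n\}$ is a bounded sequence in $C$. Multiply (4) by $\gamma_n$. Since $\{x_n\}$ is bounded, $\gamma_n\to0$, and $\gamma_n\le\gamma_{n-1}+o(\nu_n)$ by (C3′), the result is

$$\gamma_nd_{n+1}(y)+\nu_n\langle Ay,x_n-y\rangle\le(1-\nu_n)\gamma_{n-1}d_n(y)+o(\nu_n).$$

Add $(1-\nu_n)\langle Ay,w_n-y\rangle$ to both sides. By (5), this gives

$$a_{n+1}\le(1-\nu_n)a_n+o(\nu_n),\qquad\text{where } a_n=\gamma_{n-1}d_n(y)+\langle Ay,w_n-y\rangle.$$

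Lemma 3 yields $\limsup\langle Ay,w_n-y\rangle\le\limsup a_n\le0$. As $y\in C$ was arbitrary, Lemma 2 shows that every weak cluster point of $\{w_n\}$ lies in $\operatorname{Fix}(T)$.

*Step 3: the iterates converge strongly.* Take $y=x^\ddagger$ in (4) and add $(1-\nu_n)\langle Bx^\ddagger,w_n-x^\ddagger\rangle$ to both sides. By (5), this gives

$$b_{n+1}\le(1-\nu_n)b_n+o(\nu_n),\qquad\text{where } b_n=d_n(x^\ddagger)+\langle Bx^\ddagger,w_n-x^\ddagger\rangle.$$

Lemma 3 yields $\limsup b_n\le0$. Choose a subsequence along which $d_n(x^\ddagger)$ tends to its upper limit and $w_n$ converges weakly, say to $q$. Then $q\in\operatorname{Fix}(T)$ by Step 2, so (3) gives

$$\limsup_{n\to\infty}d_n(x^\ddagger)\le-\langle Bx^\ddagger,q-x^\ddagger\rangle\le0.$$

Hence $x_n\to x^\ddagger$. □

**Algorithm 6.** With $T$, $\{\xi_n\}$, $\{\eta_n\}$, and $x_0$ as in Algorithm 4, set

$$x_{n+1}=\operatorname{proj}_C\left[(1-\xi_n-\eta_n)x_n+\eta_nTx_n\right].$$

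**Corollary 7.** *If $T$, $\{\xi_n\}$, and $\{\eta_n\}$ satisfy the hypotheses of Theorem 5, then the sequence of Algorithm 6 converges strongly to the fixed point of $T$ of least norm.*

*Proof.* Take $\varrho=0$ in Theorem 5, so that $x^\ddagger=\operatorname{proj}_{\operatorname{Fix}(T)}0$. □

We close with two remarks on the third condition. Neither is used in the proofs above.

**Remark 8.** Condition (C3′) holds whenever $\xi_n/\eta_n$ is nonincreasing. For example, $\xi_n=(n+1)^{-1}$ and $\eta_n=(n+1)^{-2/3}$ satisfy (C1), (C2), and (C3′). Theorem 1 excludes this choice, because the quotient in (C3) tends to $-1/3$.

**Remark 9.** It is not enough for the upper limit in (C3′) to be finite. Let $C=H$ be the complex plane, viewed as a real Hilbert space, and let $Tx=(1-i)x$ and $\varrho\equiv1$. Then $T$ is a Lipschitz pseudocontraction with $\operatorname{Fix}(T)=\{0\}$. Take

$$\eta_n=(n+1)^{-1/2},\qquad t_n=\sum_{k<n}\eta_k,\qquad \xi_n=\tfrac13\eta_n^{3/2}(2+\cos t_n).$$

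Here $\xi_n$ is of exact order $n^{-3/4}$, so (C1) and (C2) hold. Also $|\gamma_n-\gamma_{n-1}|=O(n^{-3/4})=O(\xi_n)$.

Suppose that $x_n\to0$, and put $u_n=e^{it_n}x_n$. From $x_{n+1}=(1-i\eta_n)x_n+\xi_n(1-x_n)$ we get $u_{n+1}-u_n=\xi_ne^{it_n}+o(\xi_n)$. On the block of indices with $2\pi k\le t_n<2\pi(k+1)$, we have $\eta_n\sim1/(\pi k)$ uniformly as $k\to\infty$. By Riemann sums, the increase of $\operatorname{Re}u_n$ over this block is

$$\frac1{3\sqrt{\pi k}}\left(\int_0^{2\pi}(2+\cos t)\cos t\,dt+o(1)\right)=\frac{\pi+o(1)}{3\sqrt{\pi k}}.$$

These increments have infinite sum, which contradicts $u_n\to0$.
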